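# Piecewise Polynomial Regression with Oblique Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblique regression tree cuts space recursively along arbitrary hyperplanes and fits a polynomial on each piece. We show that, in every fixed dimension $n$, the training error of the best tree of depth $D$ with $L$ leaves can be matched in polynomial time. One algorithm returns a tree with $O(D^{n(n-1)}L)$ leaves, a polylogarithmic overhead for complete trees. Another returns a tree of depth $D+O((D\log D)^{2/3})$. Neither makes any assumption on the data. We also obtain polynomial-size dual certificates, and a polynomial-time estimator with an oracle inequality over oblique trees. Some slack is necessary: under the Exponential Time Hypothesis, exact optimization over $m$ samples takes time $m^{\Omega(D)}$ in dimension five. Under a standard hypothesis on random satisfiability, the exponent of $D$ in the number of leaves must grow with the dimension.

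## 1. Introduction

Many functions in learning and optimization are smooth away from creases that do not follow the coordinate axes. Tame functions, those definable in an o-minimal structure, are a broad class of examples. Bareilles, Aspman, Němeček and Mareček [4] propose to estimate them by oblique regression trees with polynomial leaves.

Let $(z_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, be samples. Let $\mathcal P_N^{D,L}$ be the set of functions given by an oblique tree of depth at most $D$, with at most $L$ leaves, each carrying a polynomial of degree at most $N$. The problem is to compute

$$
\mathrm{OPT}(D,L)=\min_{p\in\mathcal P_N^{D,L}}\mathrm{err}(p),\qquad \mathrm{err}(p)=\sum_{i=1}^m|y_i-p(z_i)|^\tau,\quad \tau\in\{1,2\}. \tag{1}
$$

We write $\mathrm{OPT}(D)=\mathrm{OPT}(D,2^D)$. In [4], this value is computed by mixed-integer programming. Certifying optimality takes about fifty minutes for one hundred samples at depth two, and the authors ask for better dual bounds.

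The difficulty lies in the shape of the pieces. With axis-aligned splits, every piece is a box. Boxes select only polynomially many subsets of the sample, so dynamic programming solves the problem. An oblique piece can have $D$ facets, and the number of subsets becomes $m^{\Theta(D)}$. One can triangulate after each split, but every simplex then needs its own copy of the remaining subtree. A constant loss at each level turns $2^D$ leaves into $C^D$.

We show that the pieces can be kept simple at a *total* loss that is polynomial in $D$.

**Related work.** For axis-aligned splits, Donoho [16] and Chatterjee and Goswami [9] give polynomial-time estimators with oracle inequalities. Xu, Ghosh and Tan [23] give recent statistical guarantees for optimal trees.

For oblique splits, the formulations of Bertsimas and Dunn [5] and of [4] are exact, but have no polynomial running-time bound. Cattaneo, Chandak and Klusowski [8] analyze greedy trees against expansions in ridge functions. Li, Lin and Xu [21] optimize the splits by a Newton method. Neither method is guaranteed to match (1). Minimizing the size of a consistent tree is NP-hard in dimension three [18]. When the dimension is part of the input, the least depth cannot be approximated within any constant factor unless NP = ZPP [19].

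The closest earlier work is planar. Agarwal and Suri [2] approximate an optimal piecewise linear surface within a logarithmic factor, by dynamic programming over trapezoids. This works because planar partitions have hierarchical refinements of nearly linear size [22]. In dimension three, disjoint triangles can require a hierarchical partition of quadratic size [22], so that argument does not extend. Our refinement uses the floors, ceilings and vertical walls of vertical decompositions [10] and cylindrical space partitions [1]. The new point is a bound for each leaf that depends only on the depth.

**Our contributions.** In every fixed dimension, we give:

- polynomial-time algorithms that match (1), with $O(D^{n(n-1)})$ times more leaves or with $o(D)$ more levels (Theorem 1);
- a refinement theorem for oblique trees (Theorem 2), which extends to any tame family of splits;
- a polynomial-time estimator with an oracle inequality, for arbitrary design points (Corollary 1).

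To our knowledge, no polynomial-time guarantee of $2^{(1+o(1))D}$ leaves was known for $n\ge3$. Theorems 3 and 4 give complementary lower bounds.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $x_{<j}=(x_1,\dots,x_{j-1})$. The integers $n$ and $N$ are fixed, and implicit constants may depend on them. Inputs are rational, and sample points may be repeated. Polynomial time means polynomial in the bit length of the input, with an exponent independent of $D$ and $L$.

## 2. Background on trees and cells

### 2.1. Trees and their traces

A *halfspace* may be open or closed. We also count $\emptyset$ and $\mathbb R^n$ as halfspaces. Each branching node of a tree sends a halfspace to one child and its complement to the other. The *region* $R(v)$ of a node $v$ is the intersection of the halfspaces on the path to $v$. A tree $T'$ *refines* $T$ if every leaf region of $T'$ lies in a leaf region of $T$.

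The *trace* of a set $P$ is $\{i\in[m]:z_i\in P\}$. Shifting a split slightly, we can keep its trace and ensure that no sample lies on its boundary. Hence $\mathrm{OPT}(D)/m$ is the value of the mixed-integer program of [4], with minimal leaf size one, a small enough margin and a large enough big-$M$ constant.

Halfspaces of $\mathbb R^j$ have at most $2m^j$ traces on $m$ points [13]. These traces, with halfspaces realizing them, can be listed in polynomial time: insert the points one at a time, and test each extension by linear programming. There are fewer than $4^L$ binary trees with $L$ leaves. Therefore

$$
\text{trees with $L$ leaves induce at most $(8m^n)^L$ partitions of $[m]$.} \tag{2}
$$

For $S\subseteq[m]$, let $c(S)$ be the least error of one polynomial of degree at most $N$ on the samples in $S$. It is computable by linear programming or least squares. If $S_1,\dots,S_k$ partition $S$, then

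$$
c(S_1)+\dots+c(S_k)\le c(S). \tag{3}
$$

### 2.2. Prisms

The *level* of a halfspace is the largest index of a coordinate on which it depends. The sets $\emptyset$ and $\mathbb R^n$ have level $0$. A *floor* of level $j$ is a set $\{x_j>h(x_{<j})\}$ or $\{x_j\ge h(x_{<j})\}$, with $h$ affine. A *ceiling* is the complement of a floor.

**Definition 1 (Prisms).** A prism is an intersection of at most one floor and at most one ceiling of each level $1,\dots,n$.

Prisms play the role of the cells of tame geometry. The following is the point location structure of Dobkin and Lipton [15].

**Proposition 1 (Linear cell decomposition).** *Given $s$ affine functions on $\mathbb R^n$, one can construct in polynomial time a tree of depth $O(\log(s+2))$ whose leaf regions are prisms on which each function has constant sign in $\{-,0,+\}$.*

*Proof.* We use induction on $n$. The functions that involve $x_n$ vanish on graphs $x_n=h_i(x_{<n})$. Apply the induction hypothesis to the other functions and to the differences $h_i-h_{i'}$, at most $s^2$ functions in all. Over each resulting prism, the order of the $h_i$ is fixed. They cut the cylinder over that prism into at most $2s+1$ graphs and bands. A binary search with open and closed floors distinguishes these. ∎

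**Example 1.** Place $m$ samples on a circle. A path of $D$ splits can remove any $D$ of them, so regions at depth $D$ have at least $\binom mD$ traces. Planar prisms have only $O(m^6)$ traces.

## 3. Near-optimal regression trees

Set

$$
\kappa_n(D)=9^{\binom n3}D^{n(n-1)}.
$$

**Theorem 1 (Main result).** *Fix $n$ and $N$. Given the samples and integers $D,L\ge1$, one can compute in polynomial time:*

1. *an oblique regression tree with at most $\kappa_n(D)L$ leaves and error at most $\mathrm{OPT}(D,L)$;*
2. *an oblique regression tree of depth $D+O\big((D\log(D+1))^{2/3}\big)$ and error at most $\mathrm{OPT}(D)$.*

*Both trees have polynomials of degree at most $N$ in their leaves.*

The error is matched with no additive or multiplicative loss. Depth $\lceil\log_2m\rceil$ suffices to separate all distinct sample points, so for complete trees the overhead in part 1 is polylogarithmic in $m$. Binary classification is the case $N=0$, $\tau=1$, $y_i\in\{0,1\}$.

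Part 2 gives a polynomial-time approximation scheme for the least depth that achieves a prescribed error. Indeed, for fixed $\varepsilon>0$, its overhead is at most $\varepsilon D$ once $D$ exceeds a constant, and smaller depths can be searched exhaustively. The inapproximability of depth in [19] thus disappears in every fixed dimension.

Part 1 rests on a geometric statement.

**Theorem 2 (Refinement by prisms).** *Every oblique tree in $\mathbb R^n$ of depth at most $D\ge1$ has a refinement of depth at most $3^{n-1}D$ in which the region of every node is a prism. Each original leaf is cut into at most $\kappa_n(D)$ leaves.*

The statistical consequence is as follows. Write $\|g\|_m^2=m^{-1}\sum_i g(z_i)^2$.

**Corollary 1 (Oracle inequality).** *Let the $z_i$ be arbitrary, and let $y_i=f(z_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Put $b=\binom{n+N}{n}$ and $\lambda=16\sigma^2\log(2^{b+4}m^n)$. Given $\lambda$, an oblique regression tree $\hat p$ can be computed with polynomially many arithmetic operations such that*

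$$
\mathbb E\|\hat p-f\|_m^2\le\inf_{D,L\ge1}\ \inf_{p\in\mathcal P_N^{D,L}}\left\{3\|p-f\|_m^2+\frac{2\lambda\,\kappa_n(D)L}{m}\right\}.
$$

Suppose that trees of depth $D$ approximate $f$ uniformly within $O(2^{-sD})$. Taking $2^D\approx m^{1/(2s+1)}$ bounds the risk by $m^{-2s/(2s+1)}$, up to logarithms. The estimator needs to know neither $s$ nor the cells of $f$. In this sense, any approximation rate for tame functions by oblique trees yields an estimation rate achievable in polynomial time.

**Proof outline of Theorem 1.** For part 1, we simplify the tree one coordinate at a time. Before a split of level $j$, we compare it with the current floor and ceiling of that level. These comparisons have lower level, and they allow the split to replace an old facet. They also duplicate subtrees. However, the copies of a given leaf are separated only by comparisons between its own ancestors. They are therefore counted by the faces of one arrangement of $O(D^2)$ hyperplanes. Appendix A gives the details, and Section 4 optimizes over the resulting trees.

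For part 2, we simplify only once every $k$ levels. In between, each split is chosen from a short list that approximates every halfspace up to a fraction $m^{-1/k}$ of the current samples. Points that may have been misrouted start those $k$ levels again. This happens at most $k$ times on a path, so the overhead is $O(k^2+(D/k)\log(k+1))$. See Appendix B.

## 4. Dynamic-programming formulation

**States.** Let $\mathcal H_j$ be the set of traces of halfspaces of level at most $j$. Define

$$
\mathcal S=\Big\{\bigcap_{j=1}^n(A_j\cap B_j):A_j,B_j\in\mathcal H_j\Big\},\qquad |\mathcal S|\le4^nm^{n(n+1)}.
$$

This family contains the trace of every prism. Call a tree *narrow* if the trace of each of its regions belongs to $\mathcal S$.

**Recursion.** For $S\in\mathcal S$ and $\ell\in[m]$, set

$$
V(S,\ell)=\min\Big\{c(S),\ \min_{A,\ell'}\big[V(S\cap A,\ell')+V(S\setminus A,\ell-\ell')\big]\Big\}. \tag{4}
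$$

The inner minimum is over $1\le\ell'<\ell$ and over those $A\in\mathcal H_n$ for which $S\cap A$ and $S\setminus A$ belong to $\mathcal S$.

By induction on $\ell$, the value $V(S,\ell)$ is the least error on $S$ of a tree with at most $\ell$ leaves that routes a member of $\mathcal S$ to every node. The table takes $O(m^{n^2+n})$ polynomial fits and $O(m^{n^2+2n+2})$ updates. An optimal tree is recovered by backtracking.

**Proof of Theorem 1, part 1.** Apply Theorem 2 to a tree attaining $\mathrm{OPT}(D,L)$, and give each new leaf the polynomial of the leaf containing it. The result is narrow and has the same error. Contract every split that sends no sample to one side. The tree remains narrow and has at most $K=\min\{m,\kappa_n(D)L\}$ leaves. Hence $V([m],K)\le\mathrm{OPT}(D,L)$. ∎

**Dual bounds.** Consider the linear program that maximizes $\pi([m],K)$ subject to

$$
\pi(S,\ell)\le c(S),\qquad \pi(S,\ell)\le\pi(S\cap A,\ell')+\pi(S\setminus A,\ell-\ell'),
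$$

with the indices of (4). The table $V$ is feasible, and every feasible $\pi$ satisfies $\pi\le V$, by induction on $\ell$. So this program has polynomial size, each feasible point certifies a lower bound on (1), and its optimum is the error of the returned tree.

**Remark 1 (Curved splits).** Map each point to its monomials of degree at most $d$, and keep the leaf costs $c$. Theorem 1 then holds for splits by polynomial inequalities of degree at most $d$, with $n$ replaced by $\binom{n+d}{d}-1$. The output uses splits of the same degree. Appendix A.3 treats arbitrary tame splits.

## 5. Lower bounds

In this section $N=0$ and $\tau=1$. The proofs are in Appendix D.

### 5.1. Exact optimization

Trying every root split and recursing on both sides computes $\mathrm{OPT}(D)$ with $O((4m^n)^D)$ fits. The linear dependence of the exponent on $D$ cannot be improved.

**Theorem 3.** *For $n=5$, deciding whether $\mathrm{OPT}(D)$ is at most a given number is W[1]-hard with parameter $D$. Under the Exponential Time Hypothesis, no algorithm decides this in time $g(D)\,I^{o(D)}$, where $I$ is the input length and $g$ is any computable function.*

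### 5.2. The number of leaves

A random $k$-clause is a uniformly random ordered tuple of $k$ literals on distinct variables.

**Assumption $\mathsf R(k,\gamma)$.** Consider formulas with $v$ variables and $\lceil v^\gamma\rceil$ clauses of length $k$. No randomized polynomial-time algorithm both accepts every satisfiable formula with probability $1-o(1)$, and rejects a formula of independent random clauses with probability $1-o(1)$.

The hypothesis of Daniely and Shalev-Shwartz [14] implies that, for every $\gamma>1$, this holds for some $k$. Known refutation algorithms [3] and sum-of-squares lower bounds [20] are consistent with its holding whenever $1<\gamma<k/2$.

**Theorem 4.** *Assume $\mathsf R(k,\gamma)$, and let $n=2k$ and $0\le\alpha<\gamma-1$. No polynomial-time algorithm always returns a tree with $O(D^\alpha L)$ leaves and error at most $\mathrm{OPT}(D,L)$.*

Under the hypothesis of [14], the exponent of $D$ in Theorem 1 must therefore tend to infinity with $n$. If the assumption holds for all $1<\gamma<k/2$, the exponent is at least $n/4-1$ for even $n$.

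## 6. Conclusions and limitations

In fixed dimension, exact optimization of oblique trees takes time $m^{\Theta(D)}$ under the Exponential Time Hypothesis. A modest allowance in size or depth makes the problem polynomial.

The running times have exponents quadratic in $n$, and we make no claim of practical speed. The best exponent of $D$ in the number of leaves remains open. The instances in Theorem 4 use deep trees, so a smaller overhead may be possible for complete trees. We also do not know whether depth $D+O(\log D)$ can be reached in polynomial time.

## Appendix A. Proof of Theorem 2

### A.1. Reducing one coordinate

Let $R_j(v)$ be the intersection of the halfspaces of level at most $j$ on the path to $v$. Call a tree *$j$-reduced* if every node satisfies

$$
R(v)=R_j(v)\cap K(v),
$$

where $K(v)$ is an intersection of at most one floor and one ceiling of each level above $j$. Every tree is $n$-reduced. Nodes with empty regions are kept until the end of the proof.

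**Lemma A.1.** *Let $j\ge2$, and let $T$ be $j$-reduced, of depth at most $d\ge1$. Then $T$ has a $(j-1)$-reduced refinement $T'$ of depth at most $3d$, in which each leaf of $T$ is cut into at most $d^{2(j-1)}$ nonempty leaves.*

*Proof.* **Construction.** We build $T'$ from the root down. Each node carries a triple $(v,F,G)$. Here $v$ is a node of $T$, $F$ is a floor of level $j$ or $\mathbb R^n$, and $G$ is a ceiling of level $j$ or $\mathbb R^n$. The root carries the root of $T$ and $F=G=\mathbb R^n$.

If $v$ is a leaf, we stop. If the split at $v$ has level different from $j$, we copy it, and pass to the children of $v$ with the same $F$ and $G$.

Otherwise, the split at $v$ consists of a floor $H^+$ and a ceiling $H^-$ of level $j$, leading to children $v^+$ and $v^-$. For such sets, write $H[u]\subseteq\mathbb R$ for the set of admissible values of $x_j$ when $x_{<j}=u$. Define

$$
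A=\{x:F[x_{<j}]\subseteq H^+[x_{<j}]\},\qquad B=\{x:G[x_{<j}]\subseteq H^-[x_{<j}]\}.
$$

Each is empty or is given by a strict or weak inequality between two affine functions of $x_{<j}$. So both are halfspaces of level below $j$. We perform up to three tests.

1. If $x\in A$, continue with $(v^+,F,G)$.
2. Otherwise, if $x\in B$, continue with $(v^-,F,G)$.
3. Otherwise, continue with $(v^+,H^+,G)$ if $x\in H^+$, and with $(v^-,F,H^-)$ if $x\in H^-$.

The two intermediate nodes keep the triple $(v,F,G)$. The depth at most triples.

**Invariants.** Every node $w$ with triple $(v,F,G)$ satisfies:

- (a) $R_j(w)=R_{j-1}(w)\cap F\cap G$;
- (b) $R_j(w)\subseteq R_j(v)$;
- (c) the paths to $w$ and to $v$ contain the same halfspaces of level above $j$.

Property (c) is immediate. For (b), a halfspace of $T$ is omitted only in cases 1 and 2. There it is implied by (a), because $A\cap F\subseteq H^+$ and $B\cap G\subseteq H^-$.

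For (a), only case 3 needs an argument. Any two upward rays of $\mathbb R$ are nested, so $H^+\setminus A\subseteq F$. Likewise, $H^-\setminus B\subseteq G$. The complements of $A$ and $B$ are among the halfspaces defining $R_{j-1}$ at the new nodes. The replaced floor or ceiling is therefore redundant.

By (b) and (c), we have $R(w)=R_j(w)\cap R(v)$, so $T'$ refines $T$. By (a) and (b),

$$
R(w)=R_j(w)\cap R_j(v)\cap K(v)=R_{j-1}(w)\cap F\cap G\cap K(v).
$$

Thus $T'$ is $(j-1)$-reduced.

**Counting.** Fix a leaf $v$ of $T$, and take two distinct nonempty leaves of $T'$ that carry $v$. Their paths cannot separate at a split of $T$, since they would then carry different leaves. They separate at a test $A$ or $B$ with two nonempty sides.

Such a test compares two splits on the path to $v$, and is determined by this pair. Indeed, the side taken at the earlier split is either a floor or a ceiling, which decides whether the test is $A$ or $B$. So there is one list of $s\le\binom d2$ hyperplanes in $\mathbb R^{j-1}$ such that points in different copies of $v$ have different sign vectors.

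Let $\phi_p(s)$ be the largest number of sign vectors of $s$ hyperplanes in $\mathbb R^p$. A new hyperplane cuts each face that it crosses into three, so $\phi_p(s)\le\phi_p(s-1)+2\phi_{p-1}(s-1)$. By induction, $\phi_p(s)\le(2s+1)^p$. The number of nonempty copies of $v$ is thus at most $(d^2-d+1)^{j-1}\le d^{2(j-1)}$. ∎

### A.2. Proof of the refinement theorem

Apply Lemma A.1 for $j=n,n-1,\dots,2$. Before step $j$, the depth is at most $3^{n-j}D$. Each original leaf is therefore cut into at most

$$
\prod_{j=2}^n(3^{n-j}D)^{2(j-1)}=9^{\binom n3}D^{n(n-1)}
$$

nonempty leaves. The final tree is $1$-reduced. Since $R_1(v)$ only restricts $x_1$ to an interval, every region is a prism. Finally, contract each split that has a child with empty region. This changes none of the remaining regions. ∎

### A.3. Tame splits

Fix an o-minimal expansion of the real field. A *definable family* is the family of fibers of one definable set. We use two facts from [17, Chapters 3 and 5].

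- In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.
- For a fixed definable family, any $s$ members have polynomially many membership patterns, and the family has polynomially many traces on $s$ points.

**Proposition A.1.** *For every definable family $\mathcal F$ of subsets of $\mathbb R^n$, there are a definable family $\mathcal F^*$ and constants $C,a$ with the following property. Every tree with splits in $\mathcal F$, depth at most $D\ge1$ and $L$ leaves has a refinement with at most $CD^aL$ leaves whose splits and regions all belong to $\mathcal F^*$.*

*Proof.* Allow the functions $h$ in floors and ceilings to range over definable families. Give each split a nominal level $j$, such that it depends only on $x_1,\dots,x_j$. Initially all splits have level $n$.

Before step $j$, consider a split $H$ of level $j$. The boundary points of $H[x_{<j}]$ are among the values of boundedly many uniformly definable functions of $x_{<j}$. To decide whether $x\in H$, compare $x_j$ with each of these values. Then ask whether the resulting point or interval lies in $H[x_{<j}]$, which is a test of level $j-1$.

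Substitute this bounded tree for every split of level $j$. Properties (b) and (c) hold for the substitution, so the tree stays $j$-reduced. Its depth grows by a constant factor. The copies of a leaf are separated by $O(D)$ members of a fixed definable family, so polynomially many are nonempty.

All splits of level $j$ are now floors and ceilings, and the construction of Lemma A.1 applies. The sets $A$ and $B$ range over a definable family, so the number of copies is again polynomial. After the steps $j=n,\dots,1$, every nonempty region is an intersection of at most $2n$ floors and ceilings. Contract the splits with an empty child. Take for $\mathcal F^*$ the family of these intersections, together with the families of splits used. ∎

Recursion (4) over the traces of $\mathcal F^*$ has polynomial size. It runs in polynomial time whenever these traces can be listed in polynomial time.

## Appendix B. Proof of Theorem 1, part 2

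### B.1. A short list of splits

A *bracket* is a tuple $\beta=(w_0,\dots,w_n)$ of affine functions on $\mathbb R^n$. Its *split* and its *zone* are

$$
H(\beta)=\Big\{x:\sum_sw_s(x)>0\Big\},\qquad Z(\beta)=\{x:\min_sw_s(x)<0<\max_sw_s(x)\}.
$$

The next lemma is a version of Clarkson's sampling argument [12]. See also the halfspace containers of [7].

**Lemma B.1.** *Let $m\ge2$, $r\in[m]$ and $\emptyset\ne S\subseteq[m]$. One can compute in polynomial time a list $\mathcal B(S)$ of $O((r\log m)^{n(n+1)})$ brackets such that:*

1. *each zone contains at most $|S|/r$ samples of $S$;*
2. *for every halfspace $H$, some $\beta\in\mathcal B(S)$ is such that $H$ and $H(\beta)$ agree on all samples outside $Z(\beta)$.*

*Proof.* The trace of a zone has the form $(A_0\cup\dots\cup A_n)\cap(B_0\cup\dots\cup B_n)$ with $A_s,B_s\in\mathcal H_n$. There are $m^{O(1)}$ such sets. Consider those with more than $|S|/r$ elements in $S$. In any nonempty subcollection of them, some element of $S$ meets more than a fraction $1/r$. Greedy selection thus finds a set $X\subseteq S$ of size $O(r\log m)$ that meets them all.

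Identify affine functions with vectors of $\mathbb R^{n+1}$. Take the coordinate hyperplanes and the hyperplanes $\{w:w(z_i)=0\}$ for $i\in X$. For each line that is an intersection of $n$ of them, put two opposite generators in a set $\mathcal W$. Then $|\mathcal W|\le2(|X|+n+1)^n$. Let $\mathcal B(S)$ consist of the tuples in $\mathcal W^{n+1}$ that satisfy property 1.

Given $H$, choose an affine $w$ that vanishes at no sample and such that $\{w>0\}$ has the same trace as $H$. Fix a closed orthant containing $w$. Within it, consider the cone of all $w'$ with $w'(z_i)w(z_i)\ge0$ for every $i\in X$. This cone is pointed, and its extreme rays have generators in $\mathcal W$. By Carathéodory's theorem, $w$ is a nonnegative combination of such generators $w_0,\dots,w_n$, with repetitions allowed.

The zone of $\beta=(w_0,\dots,w_n)$ contains no sample of $X$, so $\beta\in\mathcal B(S)$. At a sample outside the zone, the values $w_s(z_i)$ are all nonnegative or all nonpositive. They are not all zero, since $w(z_i)\ne0$. Their sum therefore has the sign of $w(z_i)$. ∎

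### B.2. Blocks

If $D\ge\log_2m$, we return a tree of depth at most $D$ that separates all distinct sample points. It is optimal by (3). Assume now that $D<\log_2m$, and put

$$
k=\big\lceil(D\log(D+1))^{1/3}\big\rceil,\qquad r=\lceil m^{1/k}\rceil.
$$

For each $S\in\mathcal S$, fix $2n$ halfspaces of polynomial bit length whose intersection has trace $S$. For nonempty $S$, a *block on $S$* is built in two steps.

1. Take a complete tree of depth $k$. At each branching node, choose $\beta\in\mathcal B(S)$ and split by $H(\beta)$.
2. At each leaf, attach the tree of Proposition 1 for the following affine functions: those defining the $2n$ halfspaces of $S$, the entries of the $k$ brackets on the path, and the sum of the entries of each of these brackets.

A block has depth $k+O(\log(k+1))$. Let $S'$ be the set of samples of $S$ that reach one of its leaves. The functions in step 2 have constant sign on the prism of that leaf. So $S'$ is either empty or the trace of that prism, and in both cases $S'\in\mathcal S$. For the same reason, each zone on the path contains either all or none of the samples of $S'$.

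Set $U_t(\emptyset)=0$, and otherwise

$$
U_0(S)=c(S),\qquad U_{t+1}(S)=\min_{\text{blocks on }S}\ \sum_{\text{leaves}}U_t(S').
$$

By (3) and induction, $U_t(S)\le c(S)$.

To evaluate the minimum, note that the contribution of a subtree depends only on its own choices and on the path leading to it. We can therefore recurse over sequences of at most $k$ pairs consisting of a bracket and a side. Since $r\le2m^{1/k}$, the number of such sequences is

$$
O\big((2|\mathcal B(S)|)^k\big)\le m^{n(n+1)}(2\log m)^{O(k)}=m^{n(n+1)+o(1)}.
$$

The last step uses $k=O((\log m\,\log\log m)^{1/3})$. So each table $U_{t+1}$ is computed from $U_t$ in polynomial time.

### B.3. Proof of the depth bound

Let $\mathrm{OPT}_S(d)$ be the least error on $S$ of a tree of depth at most $d$.

**Lemma B.2.** *Let $a,b\ge0$ be integers, and let $S\in\mathcal S$ with $|S|\le r^b$. Then $U_{a+b}(S)\le\mathrm{OPT}_S(ak)$.*

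*Proof.* We use induction on $a+b$. If $a=0$, the claim is $U_b(S)\le c(S)$. If $b=0$ or $S=\emptyset$, then $c(S)=0$ and the claim is clear.

Otherwise, let $T$ attain $\mathrm{OPT}_S(ak)$. Make it complete by adding trivial splits. For each split in its top $k$ levels, choose a bracket by Lemma B.1. This defines a block. For a leaf set $S'$ of this block, there are two cases.

- *Some zone on the path contains $S'$.* Then $|S'|\le r^{b-1}$. The induction hypothesis for $(a,b-1)$ gives $U_{a+b-1}(S')\le\mathrm{OPT}_{S'}(ak)$.
- *No zone on the path meets $S'$.* Then all of $S'$ follows the same path through the top $k$ levels of $T$, into a subtree of depth $(a-1)k$. The induction hypothesis for $(a-1,b)$ gives $U_{a+b-1}(S')\le\mathrm{OPT}_{S'}((a-1)k)$.

In both cases, $U_{a+b-1}(S')$ is at most the error of $T$ on $S'$. Summing over the leaves proves the claim. ∎

Take $S=[m]$, $a=\lceil D/k\rceil$ and $b=k$. The tree attaining $U_{a+b}([m])$ has error at most $\mathrm{OPT}(D)$. Its depth is at most

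$$
(\lceil D/k\rceil+k)\big(k+O(\log(k+1))\big)=D+O\Big(k^2+\frac Dk\log(k+1)\Big),
$$

which is $D+O((D\log(D+1))^{2/3})$. ∎

## Appendix C. Proof of Corollary 1

Given Theorem 2, this is the usual model selection argument [6, 9, 16]. Take $\tau=2$. Let $\hat L$ minimize $V([m],\ell)+\lambda\ell$, and let $\hat p$ be the corresponding tree. It has exactly $\hat L$ leaves, because $\lambda>0$. Identify functions with their vectors of values at the samples, and use the Euclidean norm.

Fix $p\in\mathcal P_N^{D,L}$. As in Section 4, this vector is realized by a narrow tree with at most $\min\{m,\kappa_n(D)L\}$ leaves. Hence

$$
\|\hat p-f\|^2+\lambda\hat L\le\|p-f\|^2+\lambda\kappa_n(D)L+2\langle\xi,\hat p-p\rangle.
$$

For a tree $T$ with $\ell_T$ leaves, let $Y_T$ be the norm of the projection of $\xi$ on the span of $p$ and the piecewise polynomials of $T$. This space has dimension at most $2b\ell_T$. For the selected tree $\hat T$,

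$$
2\langle\xi,\hat p-p\rangle\le2Y_{\hat T}\big(\|\hat p-f\|+\|p-f\|\big)\le4Y_{\hat T}^2+\tfrac12\|\hat p-f\|^2+\tfrac12\|p-f\|^2.
$$

Combining the two inequalities gives

$$
\|\hat p-f\|^2\le3\|p-f\|^2+2\lambda\kappa_n(D)L+2\max_T\,(4Y_T^2-\lambda\ell_T).
$$

The Gaussian moment formula gives $\mathbb E\exp(Y_T^2/4\sigma^2)\le2^{b\ell_T}$. By Jensen's inequality and (2),

$$
\mathbb E\max_T\,(4Y_T^2-\lambda\ell_T)\le16\sigma^2\log\sum_{\ell\ge1}\big(8m^n2^be^{-\lambda/16\sigma^2}\big)^\ell=16\sigma^2\log\sum_{\ell\ge1}2^{-\ell}=0.
$$

Dividing by $m$ completes the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1. Proof of Theorem 3

We reduce from the problem of finding a $k$-clique, $k\ge2$, in a graph on $[q]$. This problem is W[1]-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $g(k)q^{o(k)}$ for any computable $g$ [11]. We take $D=k$.

For $a,b\in\{0,\dots,q\}$, let $F(a,b)=1$ if $ab$ is an edge, and $F(a,b)=0$ otherwise. For $a,b\in[q]$, put

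$$
\omega(a,b)=F(a,b)-F(a-1,b)-F(a,b-1)+F(a-1,b-1).
$$

The sum of $\omega$ over $[a]\times[b]$ is $F(a,b)$. Identify $\mathbb R^5$ with the polynomials $u(t)$ of degree at most four, so that each evaluation $u\mapsto u(i)$ is linear.

**Light points.** Let $B=6qk+3$ and $W=k^2q^2$. Each light point has an integer score.

- For $i<j$ in $[k]$ and $a,b\in[q]$, there is a *pair point* $h(t)-B(t-i)^2(t-j)^2$ of score $\omega(a,b)$. Here $h$ is affine, with $h(i)=3a$ and $h(j)=3b$.
- For $i\in[k]$ and $a\in[q]$, *ruler $i$* has a point $3a+1-B(t-i)^2$ of score $W$, and a point $3a+2-B(t-i)^2$ of score $-W$.

By the choice of $B$, a light point satisfies $u(l)\le-1$ at every $l\in[k]$ other than its own indices $i$ and $j$. The absolute scores of the pair points sum to less than $W$.

**Heavy points.** Let $Q=3q+3$. Choose an integer $\rho\ge2(Q+2^k)$ such that

$$
\frac Q\rho\sum_{e=1}^4\frac{|u^{(e)}(i)|}{e!}<\frac12\qquad\text{for every light point }u\text{ and every }i\in[k]. \tag{5}
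$$

It can be taken polynomial in $q$ and $2^k$. Put $R=k^2\rho$. There are two kinds of heavy points.

- The $2^k-1$ *sentinels* are $g_{i,s}=Q+s-R(t-i)^2$, for $i\in[k]$ and $0\le s<2^{k-i}$.
- The *anchors* are $0$, the midpoints $(g_{i,0}+g_{j,0})/2$ for $i<j$, and the points $-R(t-i)^2\pm\rho(t-i)^e$ for $i\in[k]$ and $e\in[4]$.

All anchors are nonpositive on $[k]$. The sentinel $g_{i,s}$ is nonpositive on $[k]\setminus\{i\}$.

**Labels.** Let $\Lambda$ be the sum of the absolute scores, and $P$ the sum of the positive scores. A light point of score $s$ is repeated $|s|$ times. It has label $0$ if $s>0$, and label $1$ if $s<0$.

Put $\varepsilon=2^{-k-2}/\Lambda$. The anchors have label $0$. The sentinels have the distinct labels $1+\varepsilon,\dots,1+(2^k-1)\varepsilon$. Each heavy point is repeated $4\Lambda/\varepsilon$ times. The instance has length $2^{O(k)}q^{O(1)}$.

Call a tree of depth at most $k$ *separating* if no leaf contains heavy points with different labels. There are $2^k$ heavy labels, so in a separating tree each occupies exactly one leaf. That label is the median of its leaf, and hence the optimal constant. If the light points in the anchor leaf have total score $\Sigma$, the optimal error of the tree therefore lies in

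$$
[P-\Sigma,\ P-\Sigma+\tfrac14]. \tag{6}
$$

A tree that is not separating has error at least $4\Lambda$.

Set $\Theta=kW+\binom k2$. We claim that $\mathrm{OPT}(k)\le P-\Theta+\frac12$ if and only if the graph has a $k$-clique.

**From a clique to a tree.** Let $a_1,\dots,a_k$ be a clique. For $i=1,\dots,k$ in turn, split off the halfspace $\{u(i)>3a_i+\frac32\}$. Its heavy points are the $2^{k-i}$ sentinels $g_{i,s}$, which the remaining $k-i$ levels separate. The last leaf contains the anchors. There, each ruler contributes $W$, and each pair $i<j$ contributes $F(a_i,a_j)=1$. So $\Sigma=\Theta$, and (6) gives the bound.

**From a tree to a clique.** A tree with error at most $P-\Theta+\frac12$ is separating. By (6) and integrality, $\Sigma\ge\Theta$.

The anchor leaf is described by at most $k$ affine inequalities $\varphi<0$, where we may assume that no $\varphi$ vanishes at a sample. Each $g_{i,0}$ violates one of them. No inequality is violated by two of these points, since their midpoint is an anchor. So there are exactly $k$ functions, and we can number them so that $\varphi_i(g_{i,0})>0$. Write

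$$
\varphi_i(u)=\alpha_0u(i)+\sum_{e=1}^4\alpha_e\frac{u^{(e)}(i)}{e!}-\theta_i.
$$

The point $f_i=-R(t-i)^2$ is a midpoint of anchors. Hence $\varphi_i(f_i)<0<\varphi_i(f_i)+\alpha_0Q$. We may thus normalize $\alpha_0=1$, and then $\varphi_i(f_i)>-Q$. The anchors $f_i\pm\rho(t-i)^e$ give $|\alpha_e|<Q/\rho$, and the anchor $0$ gives $\theta_i>0$. By (5), every light point satisfies

$$
|\varphi_i(u)-(u(i)-\theta_i)|<\tfrac12. \tag{7}
$$

In particular, a light point can violate only the inequalities of its own indices.

The points of ruler $i$ differ by constants, so those in the anchor leaf form an initial segment. Its score is $0$ or $W$. Since $\Sigma\ge kW$ and the pair points contribute less than $W$, every ruler contributes $W$. By (7), there are $a_i\in[q]$ with

$$
3a_i+\tfrac12<\theta_i<3a_i+\tfrac52.
$$

By (7) again, the pair point with indices $(i,j,a,b)$ is in the anchor leaf exactly when $a\le a_i$ and $b\le a_j$. Thus $\Sigma=kW+\sum_{i<j}F(a_i,a_j)$. Since $\Sigma\ge\Theta$, every $a_ia_j$ is an edge. This proves the claim and the theorem. ∎

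### D.2. Proof of Theorem 4

We follow the method of [14], which turns a learning algorithm into a refutation algorithm by randomizing labels. Let $m=\lceil v^\gamma\rceil$ and $\delta=2^{-k-2}$. Number the literals from $1$ to $2v$, and encode a clause $(l_1,\dots,l_k)$ as

$$
(l_1,l_1^2,\dots,l_k,l_k^2)\in\mathbb R^{2k}.
$$

For a fixed literal $l$, the condition $l_j=l$ is the halfspace test $l_j^2-2l\,l_j+l^2<\frac12$.

For each clause of the input formula, toss a fair coin. On heads, keep the clause and label it $1$. On tails, replace it by a fresh random clause and label it $0$. Run the supposed algorithm with $D=kv$ and $L=kv+1$. Its output has at most $K=O(v^{\alpha+1})$ leaves. Accept if its error is at most $(\frac12-\delta)m$.

Suppose that the formula is satisfiable, and fix a satisfying assignment. Test $l_j=l$ for each position $j$ and each true literal $l$. Predict $1$ at the first success, and $0$ if all tests fail. This tree has depth $D$ and $L$ leaves. It errs exactly on the fresh clauses that the assignment satisfies. These errors occur independently, each with probability $\frac12(1-2^{-k})=\frac12-2\delta$. By Hoeffding's inequality, we accept with probability $1-o(1)$.

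Suppose that the formula is random. Then the labels are independent fair bits, independent of the points. Replacing each leaf constant by a median label does not increase the error, so it suffices to consider predictions in $\{0,1\}$. By (2), trees with at most $K$ leaves produce at most $(32m^n)^K$ such prediction vectors. By Hoeffding's inequality and a union bound, we accept with probability at most

$$
(32m^n)^K e^{-2\delta^2m}.
$$

This is $o(1)$, because $\alpha+1<\gamma$ gives $K\log m=o(m)$. The procedure therefore contradicts $\mathsf R(k,\gamma)$. ∎
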